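# How Many One-Bit Antennas Withstand a Jammer? A Sharp Symmetrizability Threshold for Gaussian Gains and Finite Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receive diversity is studied against a jammer that sends arbitrary signals of power $\Lambda$ from a fixed number $J$ of antennas. Each of $K$ receive antennas observes a real linear superposition of signal, interference and Gaussian noise, and forwards only its sign. The gains are independent Gaussian, static and known. The transmitter uses a fixed finite constellation containing an antipodal pair. We prove that, with probability tending to one as $K\to\infty$, the deterministic capacity is positive up to the jamming power $16^{K/J+o(K)}$ and zero beyond it. Thus $(1+o(1))\frac J4\log_2\Lambda$ antennas are necessary and sufficient to avoid symmetrizability. The exponent is the same for average and maximal error, and for average and peak jamming power. A much earlier transition occurs at $\Lambda=K^{2+o(1)}$, where the capacity falls from its largest possible value to $\exp(-\Lambda K^{\pm O(1)})$. For every fixed quantizer with a threshold at zero, the number of antennas needed for positive capacity remains of order $\log\Lambda$.

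**Keywords:** arbitrarily varying channel, receive diversity, symmetrizability, one-bit quantization, super-activation.

## I. Introduction

Uncoordinated wireless links have to work under interference whose statistics nobody knows. The Arbitrarily Varying Channel (AVC) [3] models this by handing the channel state to a jammer. A finite unconstrained AVC has zero deterministic capacity under average error exactly when it is symmetrizable [4], [5]. For the unquantized scalar Gaussian AVC, breakdown occurs once the jammer is as strong as the transmitter [6]; see [7] for colored noise.

Arendt, Nötzel and Boche [1] asked how many antennas prevent this breakdown when one jammer input acts on all branches. For binary symmetric branches with two states, they showed that three suffice outside an exceptional set of parameters. They left larger alphabets open. Their model abstracts a distributed antenna system in which waves superpose linearly, every antenna digitizes its own signal, and the jammer has few antennas. In that system the jammer has a continuum of states, whereas the receiver has finitely many outputs.

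Later work does not cover this situation. The invertibility criterion of [2] needs at least as many joint outputs as pairs of inputs and states. Seitz and Nötzel [8] consider a continuous, energy-limited jammer facing a finite output alphabet and give an algorithm for approximate symmetrizability. They also give a dimension count and experiments for random finite AVCs. Marti, Stutz-Tirri and Studer [9] study quantized arrays under Gaussian jamming. They show that the mutual information tends to zero with growing jamming power unless the resolution grows by one bit per 6.02 dB. Their upper bound is positive at every finite power, so it does not decide whether reliable communication is possible.

In this contribution we answer the question of [1] for the real-valued superposition model with Gaussian gains and a fixed finite constellation containing an antipodal pair. Without quantization, $J+1$ antennas cancel a $J$-antenna jammer of any power. With one-bit converters there is a finite breakdown power, and asymptotically **each antenna raises it by $40\log_{10}(2)/J\approx12.04/J$ dB**. We also determine the growth exponent of the much larger array needed for a capacity that does not vanish.

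The proofs borrow several ideas. The converse is an isolation argument in the spirit of [11], carried out with the sliding paraboloids of elliptic regularity theory [10]. The direct part uses Minty's parametrization of monotone sets [12] and a discrete form of the fact that the kinks of a convex function lie on Lipschitz graphs [13]. Cancelling a common nuisance parameter by comparing two binary patterns is the idea behind the conditional logit [14], [15]. There the cancellation is exact, while for our gains it can only be approximate. The passage from separated output distributions to codes goes back to [16].

**Outline of the paper.** Sections II and III fix the channel model and the capacities. Section IV states the results, Section V proves them, and Section VI discusses their scope.

## II. System Model and Basic Channel Models

We write $[K]=\{1,\dots,K\}$ and $\log=\log_2$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The standard normal distribution function is $\Phi$.

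The following data are fixed throughout:

- the numbers $N\ge1$ and $J\ge1$ of transmit and jamming antennas;
- a finite constellation $\mathcal X\subset\mathbb R^N$ that contains $x_0$ and $-x_0$ for some $x_0\ne0$;
- a set $\Theta\subset\mathbb R$ of $q-1\ge1$ quantizer thresholds.

**Definition 1 (Quantized composite AVC).** Let $h_i\in\mathbb R^N$ and $g_i\in\mathbb R^J$, $i\in[K]$, be given. For an input $x\in\mathcal X$ and a state $s\in\mathbb R^J$, antenna $i$ reports which of the $q$ intervals determined by $\Theta$ contains
$$\langle h_i,x\rangle+\langle g_i,s\rangle+Z_i .$$
The noise variables $Z_i$ are standard normal and independent across antennas and time. For the *one-bit receiver* $\Theta=\{0\}$, the output is $y\in\{\pm1\}^K$ and
$$w(y|x,s)=\prod_{i=1}^K\Phi\big(y_i(\langle h_i,x\rangle+\langle g_i,s\rangle)\big).$$

In the terminology of [1], this is a composite independent AVC with an identical state constraint.

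All entries of the gains $h_i,g_i$ are independent standard normal. They are drawn once and known to all parties. "With high probability" (w.h.p.) refers to this draw as $K\to\infty$. Constants $c,C$ and those implied by $O(\cdot)$ may depend on the fixed data and on a parameter $\varepsilon$. We always take $K$ sufficiently large.

## III. Code Concepts and Performance Measures

**Definition 2 (Codes and capacities).** A deterministic code consists of a message set $\mathcal M$, an encoder $\mathcal M\to\mathcal X^n$ and a decoder. Its rate is $n^{-1}\log|\mathcal M|$.

- $\underline C(\Lambda)$ is the supremum of the rates at which the *maximal* error can be made to vanish, uniformly over all state sequences with $\sum_{t=1}^n|s_t|^2\le n\Lambda$.
- $\overline C(\Lambda)$ is the supremum of the rates at which the *average* error can be made to vanish, uniformly over all state sequences with $\max_t|s_t|^2\le\Lambda$.

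The other two combinations of error criterion and constraint lie between $\underline C$ and $\overline C$. One of them is the capacity notion of [1].

**Definition 3 (Symmetrizability).** The AVC is *symmetrizable at power $\Lambda$* if there are finitely supported probability measures $(\mu_x)_{x\in\mathcal X}$ on $\{|s|^2\le\Lambda\}$ such that
$$\int w(y|x,s)\,\mu_{x'}(ds)=\int w(y|x',s)\,\mu_x(ds)\qquad\text{for all }x,x',y.$$

In that case every code with at least two messages has average error at least $1/4$ for some admissible state sequence [4], [5]. Hence $\overline C(\Lambda)=0$.

## IV. Main Results

### A. Symmetrizability and Capacity of the One-Bit Composite AVC

**Theorem 1 (Breakdown power).** *Consider the model of Section II with $\Theta=\{0\}$, and let $\varepsilon>0$. W.h.p. the following hold.*

1. *For all $1\le\Lambda\le2^{(4/J-\varepsilon)K}$, we have $\underline C(\Lambda)\ge\exp(-K^4\Lambda)>0$.*
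2. *For all $\Lambda\ge2^{(4/J+\varepsilon)K}$, the AVC is symmetrizable at power $\Lambda$, and $\overline C(\Lambda)=0$.*

**Remark 1.** Let $\Lambda\to\infty$ and $K=\lceil\alpha\log\Lambda\rceil$. Then the probability of positive capacity tends to one if $\alpha>J/4$ and to zero if $\alpha<J/4$. The constant does not depend on the constellation, its power, or the number of transmit antennas.

**Remark 2.** The following heuristic explains the exponent; it is not used in the proofs. A jammer of amplitude $A$ produces log-probabilities of order $A^2$, which the signal changes by order $A$. Mixing over states lets the jammer choose, roughly, a convex function of $J$ variables. At relative precision $1/A$, such a function has about $A^{J/2}$ degrees of freedom [17]. Matching $2^K$ output probabilities therefore requires $A^{J/2}\approx2^K$.

**Theorem 2 (Size of the capacity).** *Consider the model of Section II with $\Theta=\{0\}$, and let $0<\varepsilon<1$. W.h.p. the following hold.*

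1. *For all $\Lambda\le K^{2-\varepsilon}$, we have $\underline C(\Lambda)\ge\log|\mathcal X|-o(1)$.*
2. *For all $\Lambda\ge K^{2+\varepsilon}$, we have $\overline C(\Lambda)\le\exp(-\Lambda/K^{2+\varepsilon/2})$.*

**Remark 3.** The positive capacity between the two transitions is due to thermal noise. Without noise, a constant jamming signal of power $K^{2+\varepsilon}$ freezes all outputs w.h.p. The final breakdown is due to symmetrization alone. Indeed, the output $(\operatorname{sgn}\langle h_i,x_0\rangle)_i$ is strictly more likely under $x_0$ than under $-x_0$ for every $s$, so no state distribution makes the output independent of the input.

### B. Super-Activation and Higher Resolution

**Corollary 1 (Super-activation).** *Let $\Theta=\{0\}$, $0<\beta<\alpha<1$ and $\Lambda=16^{\alpha K/J}$. Choose a bounded number of sub-arrays, independently of the gains, each with at most $\beta K$ antennas. W.h.p. each of them has $\overline C(\Lambda)=0$, whereas the full array has $\underline C(\Lambda)>0$.*

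**Theorem 3 (Arbitrary fixed quantizers).** *Consider the model of Section II with $q\ge3$ levels. W.h.p. the AVC is symmetrizable at power $q^{10K/J}$. If $0\in\Theta$, then part 1) of Theorem 1 also holds.*

We do not claim that the exponents in Theorem 3 are sharp.

## V. Proofs

### A. Preliminaries

We use the following standard facts.

- **(F1)** Among more than $2^k$ points of $\{0,1\}^K$, some $k+1$ are affinely independent.
- **(F2)** A family of more than $(m+1)^k$ subsets of an $m$-set shatters some $k$-set (Sauer–Shelah lemma [18]).
- **(F3)** If $\psi\ne0$ is a polynomial of degree at most two and $U\subset\mathbb R^J$ is a cube, then $\{s\in U:|\psi(s)|\le M\}$ has volume at most $4J(M/\sup_U|\psi|)^{1/2}\operatorname{vol}U$ [19].
- **(F4)** The sum of $p+1$ independent matrices $uu^{\mathsf T}$, with $u$ standard normal in $\mathbb R^p$, has a bounded density on the symmetric matrices. It is the Wishart density, proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on the positive definite cone.

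Put $\lambda(t)=\ln(\Phi(t)/\Phi(-t))$. The bounds on Mills' ratio give, uniformly in $t$,
$$\ln\Phi(-|t|)=-\tfrac{t^2}2-\ln(1+|t|)+O(1),\qquad \lambda(t)=\operatorname{sgn}(t)\big(\tfrac{t^2}2+\ln(1+|t|)\big)+O(1).\tag{1}$$
Since the normal hazard rate increases, we also have $\lambda'\ge1/2$.

Let $e$ be the first unit vector of $\mathbb R^J$ and $\gamma=K^{-J-1}$. W.h.p. the gains have the following two properties, which we assume from now on.

- **(R1)** For all $i$, we have $|g_i|,|h_i|\le K$ and $|\langle g_i,e\rangle|\ge2K^{-2}$.
- **(R2)** For every $s\ne0$, fewer than $J$ indices satisfy $|\langle g_i,s\rangle|\le\gamma|s|$.

Both follow from union bounds. If (R2) fails, then one of at most $K^J$ Gaussian $J\times J$ matrices has a singular value at most $\sqrt J\gamma$. This has probability $O(\gamma)$ for each matrix.

Notation introduced in one of the next subsections is local to it.

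### B. Proofs of the Symmetrizability Statements

Fix $0<\varepsilon<1$. Let $\Omega$ be the closed ball of radius $K^{-3}$ around $e$, and put
$$M=2^{-(2/J+\varepsilon/2)K},\quad M'=2^{-(2/J+\varepsilon/4)K},\quad L=K^7,\quad B_T=\sum_{i\in T}g_ig_i^{\mathsf T}\quad(T\subset[K]).$$
By (R1), all $B_T$ and their differences have norm at most $K^3$. A *scale* is a power of two $\ell\in[\frac18\sqrt{M'/L},1]$. There are $O(K)$ scales.

**Lemma 1 (Few close pairs).** *For a suitable constant $C_0$, call $s\in\Omega$ good if, for every scale $\ell$ and every $v\in\mathbb R^J$, at most $C_0$ pairs $T\neq T'$ satisfy*
$$|B_Ts-v|\le r_1:=5JL\ell,\qquad |(B_T-B_{T'})s|\le r_2:=JM'/\ell.\tag{2}$$
*W.h.p. the points of $\Omega$ that are not good have volume at most $2^{-cK}$, and $\|B_T-B_{T'}\|>M'$ for all $T\ne T'$.*

*Proof.* Fix $s\in\Omega$ and put $\xi(d)=\sum_id_i\langle g_i,s\rangle g_i$. All events below are intersected with (R1), which is a separate condition on each antenna and implies $|\langle g_i,s\rangle|\ge K^{-2}$.

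The map $g\mapsto\langle g,s\rangle g$ is two-to-one with Jacobian $2\langle g,s\rangle^J$. So on (R1) each vector $\langle g_i,s\rangle g_i$ has density at most $K^{2J}$. For linearly independent integer vectors $d_1,\dots,d_k$, it follows that
$$\Pr\big(|\xi(d_j)|\le t_j\text{ for all }j\big)\le\prod_jCK^{2J}t_j^J.\tag{3}$$
To see this, choose a nonzero $k\times k$ minor, which has modulus at least one, and condition on the remaining antennas.

Let $\zeta=2^{-\varepsilon JK/8}$, so that $4^KM'^J=\zeta^2$. Taking $s=e$ and summing (3) over the fewer than $3^K$ nonzero differences of indicator vectors proves the last assertion.

Now fix a scale. We have
$$4^K(r_1r_2)^J\le K^{O(1)}\zeta^2,\qquad 2^Kr_2^J\le K^{O(1)}\zeta .$$
Identify subsets with vectors $\chi\in\{0,1\}^K$, and let $k$ be a large constant. Each of the following statements fails with probability at most $K^{O(1)}\zeta$.

(a) *No ball of radius $r_2$ contains $\xi(\chi)$ for more than $2^k$ vectors $\chi$.* By (F1) and (3), the failure probability is at most $2^K(K^{O(1)}\zeta)^k$.

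(b) *If $0\ne d\in\{0,\pm1\}^K$ has $b$ nonzero entries and $|\xi(d)|\le r_2$, then $2^{K-b}r_1^J\le\zeta$.* A violating $b$ satisfies $2^br_2^J\le2^K(r_1r_2)^J/\zeta$. Sum (3) over the $\binom Kb2^b$ vectors of each such weight.

(c) *For each $d$ as in (b), no ball of radius $r_1$ contains $\xi(\chi)$ for more than $2^k$ vectors $\chi$ with $\chi+d\in\{0,1\}^K$.* There are $2^{K-b}$ candidates $\chi$. A union bound over the $d$ with $2^{K-b}r_1^J\le\zeta$ gives $6^K(K^{O(1)}\zeta)^k$.

(d) *There are no $\chi_0$ and $(\chi_j,\chi'_j)_{j\in[k]}$ for which the $2k$ vectors $\chi_j-\chi_0$, $\chi_j'-\chi_j$ are linearly independent, $|\xi(\chi_j-\chi_0)|\le2r_1$ and $|\xi(\chi'_j-\chi_j)|\le r_2$.* Here (3) gives $2^K(K^{O(1)}\zeta^2)^k$.

Assume (a)–(d), fix $v$, and consider the pairs satisfying (2). Let $\chi_0$ be the first member of one of them. At each stage, let $V$ be the space of vectors that are constant on the atoms of the subsets chosen so far. As long as possible, choose a further pair whose two members are linearly independent modulo $V$. By (d), the process stops before $k$ pairs have been chosen. Hence $\dim V=O(1)$.

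Every pair $(\chi,\chi')$ is now dependent modulo $V$. If neither member lies in $V$, compare two coordinates of one atom on which $\chi$ differs. This shows that the two coefficients of the dependence have equal modulus. Thus one of $\chi$, $\chi'$, $\chi+\chi'$, $\chi'-\chi$ lies in $V$, and so takes one of $O(1)$ values. Each value accounts for at most $2^k$ pairs, by (a) in the first three cases and by (c) in the last.

A fixed $s$ therefore fails to be good with probability at most $K^{O(1)}\zeta$. Fubini's theorem and Markov's inequality complete the proof. ∎

**Lemma 2 (Isolation).** *W.h.p. the following holds for every nonempty family $\mathcal T$ of subsets of $[K]$ and all real numbers $(c_T)_{T\in\mathcal T}$. Put $\phi_T(s)=c_T-\frac12s^{\mathsf T}B_Ts$. Then there are $T\in\mathcal T$ and a closed ball $\Omega'\subset\Omega$ of radius $R=\frac18\sqrt{M/L}$ on which $\phi_T\ge\phi_{T'}+M/2$ for all other $T'\in\mathcal T$.*

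*Proof.* Call $(s,T)$ a *contact pair* if $|s-e|\le K^{-3}/2$ and
$$\phi_{T'}(s+u)\le\phi_T(s)-\langle B_Ts,u\rangle+\tfrac L2|u|^2\qquad\text{for all }T'\in\mathcal T,\ u\in\mathbb R^J.$$
The left side is at least $\phi_{T'}(s)-\langle B_{T'}s,u\rangle-\frac L2|u|^2$. Optimizing over $u$ gives
$$\phi_T(s)-\phi_{T'}(s)\ge|(B_T-B_{T'})s|^2/(4L).\tag{4}$$
Suppose that $(s',T')$ is a second contact pair. Then $\phi_T(s')\le\phi_{T'}(s')$, so the left side of (4) is at most $|(B_T-B_{T'})s||s-s'|+\frac L2|s-s'|^2$. Therefore
$$|(B_T-B_{T'})s|\le5L|s-s'|.\tag{5}$$

Let $\Gamma$ be the closed set of points that occur in contact pairs. By (5), the map $s\mapsto s+B_Ts/L$ is well defined and 7-Lipschitz on $\Gamma$. Its image contains every $z$ with $|z-e|\le K^{-3}/4$. Indeed, a global maximizer $(s,T)$ of $\phi_T(s)-\frac L2|s-z|^2$ satisfies $z=s+B_Ts/L$ and $|s-z|\le2K^{-4}$, and it is a contact pair. Hence $\operatorname{vol}\Gamma\ge K^{-O(1)}$.

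Suppose first that at some contact pair every lead $\phi_T(s)-\phi_{T'}(s)$, $T'\neq T$, is at least $M$. By (4), a lead $G\ge M$ decreases within distance $R$ by at most $\sqrt{4LG}R+\frac L2R^2\le G/2$. The lemma follows in this case.

Otherwise, assign to each $s\in\Gamma$ the first pair $T\ne T'$, in a fixed order, such that $(s,T)$ is a contact pair and $0\le\phi_T(s)-\phi_{T'}(s)<M$. Write $\Delta=B_T-B_{T'}$, and let $\ell\le1$ be the largest power of two with
$$\ell|\Delta s|+\ell^2\|\Delta\|\le M'.\tag{6}$$
By (4), $|\Delta s|\le\sqrt{4LM}$, so $\ell$ is a scale. Since $\|\Delta\|>M'$, we have $\ell<1$. By maximality, the left side of (6) is then at least $M'/4$.

Discard the points that are not good, and apply the pigeonhole principle to scales and grid cubes. We obtain a scale $\ell$, a cube $U$ of side $\ell$, and a set $\Gamma'\subset\Gamma\cap U$ of good points of scale $\ell$ with
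$$\operatorname{vol}\Gamma'\ge K^{-O(1)}\ell^J .$$
Fix $s_0\in\Gamma'$ with contact pair $(s_0,T_0)$. By (5) and (6), every pair assigned to a point of $\Gamma'$ satisfies (2) at $s_0$, with $v=B_{T_0}s_0$. So at most $C_0$ pairs occur.

For each of these pairs, $\psi=\phi_T-\phi_{T'}$ is quadratic and $\ell|\nabla\psi|+\ell^2\|\nabla^2\psi\|\ge M'/4$ at a point of $U$. Equivalence of norms on quadratic polynomials gives $\sup_U|\psi|\ge cM'$. By (F3),
$$\operatorname{vol}\Gamma'\le C(M/M')^{1/2}\ell^J=C2^{-\varepsilon K/8}\ell^J,$$
a contradiction. ∎

*Proof of Theorem 1, part 2), and of the first assertion of Theorem 3.* If $q=2$, let $A=2^{(2/J+\varepsilon)K}$ with $\varepsilon$ arbitrarily small. If $q\ge3$, let $A=\frac12q^{5K/J}$ and $\varepsilon=1/(2J)$. In both cases $AM\ge2^{\varepsilon K/2}$. It suffices to symmetrize with states $As$, $s\in\Omega$.

*Step 1: a dual certificate.* Let $\sigma_i=\operatorname{sgn}\langle g_i,e\rangle$. For $T\subset[K]$ and $\tau\in\Theta^T$, put
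$$p_{T,\tau}(x,s)=\prod_{i\in T}\Phi\big(-\sigma_i(A\langle g_i,s\rangle+\langle h_i,x\rangle-\tau_i)\big),\qquad v_{T,\tau,x}=\sum_{i\in T}(\tau_i-\langle h_i,x\rangle)g_i .$$
Every output probability is a fixed linear combination of the $p_{T,\tau}$. By (1) and (R1), on $\Omega$ we have
$$\ln p_{T,\tau}(x,s)=-\tfrac{A^2}2s^{\mathsf T}B_Ts+A\langle v_{T,\tau,x},s\rangle+O(K^3).\tag{7}$$

It is enough to find finitely supported nonnegative measures $\mu_x$ on $\Omega$, not all zero, such that each $\int p_{T,\tau}(x,s)\mu_{x'}(ds)$ is symmetric in $x,x'$. The condition for $T=\emptyset$ forces their masses to be equal.

Suppose that there are no such measures. Then the antisymmetric parts produced by unit masses at $(x',s)\in\mathcal X\times\Omega$ have a compact convex hull that misses zero. Separation yields antisymmetric matrices $F_{T,\tau}$ such that, for all $x'\in\mathcal X$ and $s\in\Omega$,
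$$\sum_TG_T(x',s)>0,\qquad G_T(x',s):=\sum_{\tau,x}F_{T,\tau}(x',x)\,p_{T,\tau}(x,s).\tag{8}$$

*Step 2: isolating one subset.* For $T\neq\emptyset$, let $f_T=\max_{\tau,x,x'}|F_{T,\tau}(x',x)|$. Let $f_\emptyset=\max_{x'}|G_\emptyset(x',s)|$, which does not depend on $s$. Apply Lemma 2 to the sets with $f_T>0$, taking $c_T=A^{-2}\ln f_T$. For the resulting $T$ and $\Omega'$, equation (7) gives
$$\sum_{T'\ne T}|G_{T'}(x',s)|\le\exp\big(A^2\phi_T(s)-A^2M/2+AK^{O(1)}\big)\qquad(s\in\Omega').$$
Since $AM$ grows exponentially, (8) is contradicted once we find $x'$ and $s\in\Omega'$ with
$$G_T(x',s)\le-\exp\big(A^2\phi_T(s)-AK^{O(1)}\big).\tag{9}$$
If $T=\emptyset$, this follows from $\sum_{x'}G_\emptyset(x',s)=0$. Assume now that $T\ne\emptyset$.

*Step 3: separating the slopes.* Call $(\tau,u)\in\Theta^T\times(\mathcal X+\mathcal X)$ a *label*. Put $\nu=1+(q-1)^2$ and $\beta=K^{-3}\nu^{-K/J}$. W.h.p., for all nonempty $T$, the vectors $v_{T,\tau,u}$ of distinct labels are at distance at least $\beta$.

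Indeed, w.h.p. every such difference has a coefficient of modulus at least $K^{-2}$ in front of some $g_i$. Given the $h_i$, it is then shorter than $\beta$ with probability $O((K^2\beta)^J)$. There are $O(\nu^K)$ differences in total.

*Step 4: isolating one term.* For each nonzero entry, define the affine function
$$l_{\tau,x,x'}(s)=\ln|F_{T,\tau}(x',x)|+A\langle v_{T,\tau,x+x'},s\rangle,$$
with label $(\tau,x+x')$. We claim that, at some $s\in\Omega'$, a largest of these functions exceeds all those with a different label by at least $K^4$.

If $q=2$, there are $O(1)$ functions. It suffices to avoid $O(1)$ slabs of width at most $2K^4/(A\beta)$. This is possible because $AR\beta\ge K^{-O(1)}2^{3\varepsilon K/4}$.

If $q\ge3$, let $s_0$ be the center of $\Omega'$. Choose the function $l$, with slope $Av$, that maximizes $l(s_0)+AR|v|^2/(2K^4)$. Since $|v|\le K^4$, the point $s=s_0+Rv/K^4$ lies in $\Omega'$. At this point $l$ exceeds any function with slope $Av'$ by at least $AR|v-v'|^2/(2K^4)$. The claim follows because $\nu\le q^2$ gives $AR\beta^2\ge K^{-O(1)}(q/2^{9/8})^{K/J}$.

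At the chosen $s$, multiply each $G_T(x',s)$ by the positive number
$$\exp\Big(\tfrac{A^2}2s^{\mathsf T}B_Ts-A\sum_{i\in T}\langle h_i,x'\rangle\langle g_i,s\rangle\Big).$$
By (7), its terms then have moduli $\exp(l_{\tau,x,x'}(s)+O(K^3))$. For fixed $x'$ there are at most $|\mathcal X|q^K$ terms, and their labels are distinct.

Let $l_{\tau,x,x'}=l_{\tau,x',x}$ be the largest function. Its two terms dominate the sums $G_T(x',s)$ and $G_T(x,s)$, respectively. By antisymmetry, they have opposite signs. Since $l_{\tau,x,x'}(s)\ge\ln f_T-AK^{O(1)}$, the negative one gives (9). ∎

### C. Proofs of the Positivity Statements

Let $\Theta=\{0\}$. We use only the inputs $\pm x_0$. Put $a=|x_0|$, and in this subsection write $h_i$ for the standard normal number $\langle h_i,x_0\rangle/a$. Set $t_i^\pm(s)=\langle g_i,s\rangle\pm ah_i$.

**Proposition 1 (Separation).** *Let $0<\varepsilon<1/J$. W.h.p. the following holds for all $1\le A\le2^{(2/J-\varepsilon)K}$ and all probability measures $\mu_\pm$ with $\int|s|^2d\mu_\pm\le A^2$. The distributions $Q_\pm(y)=\int w(y|\pm x_0,s)\,\mu_\pm(ds)$ do not satisfy*
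$$\tfrac12\le Q_+(y)/Q_-(y)\le2\qquad\text{for all }y.\tag{10}$$

We prepare the proof with two lemmas. Since $\mu_\pm(|s|\le2A)\ge3/4$, we have
$$Q_\pm(y)\ge\exp(-CK^3A^2).\tag{11}$$
Let $\pi_y^\pm(ds)=w(y|\pm x_0,s)\mu_\pm(ds)/Q_\pm(y)$ be the posterior law of the state. For two outputs $y,y'$ and $d=(y'-y)/2$,
$$\frac{Q_\pm(y')}{Q_\pm(y)}=\int\exp\Big(\sum_id_i\lambda(t_i^\pm(s))\Big)\pi_y^\pm(ds).\tag{12}$$

Put $\rho_0=\exp((\ln K)^{3/2})$, which exceeds every fixed power of $K$. Call $y$ *far* if $\pi^+_y$ or $\pi^-_y$ gives mass at least $1/2$ to $\{|s|>\rho_0\}$. We shall show that under (10) few outputs are far, and then obtain a contradiction from the remaining ones.

For $T\subset[K]$, let $\Xi_T=\sum_{i\in T}\tilde g_i\tilde g_i^{\mathsf T}$, where $\tilde g_i=(g_i,h_i)\in\mathbb R^{J+1}$. The symmetric matrices of this order form a space of dimension $D=(J+1)(J+2)/2$. For such a matrix $\Delta$, let $\Delta_{11}$ be its upper left $J\times J$ block and $\Delta_{12}\in\mathbb R^J$ the adjacent column. Put $\delta=\varepsilon/(8D)$.

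A triple $(\rho,r,s_0)$ is *admissible* if:

- $\rho\ge\rho_0$ and $r\in[\sqrt\rho,2\rho]$ are powers of two;
- $s_0\in\mathbb Z^J$ and $|s_0|\le2\rho$;
- $|s_0|\ge\rho/8$ or $r\ge\rho/4$.

For such a triple, define
$$\ell=\frac r\rho,\quad\kappa=\rho^{-\delta},\quad m=\lceil\log(\ell^{-J}\kappa^{-D})\rceil,\quad\|\Delta\|_*^2=\|\Delta\|_F^2+\frac{|\Delta_{11}s_0|^2}{r^2}.\tag{13}$$
The number $m$ is of order $\log\rho$. The unit ball of $\|\cdot\|_*$ has volume $O(\min\{1,(r/|s_0|)^J\})=O(\ell^J)$.

**Lemma 3 (No clustering).** *W.h.p. the following holds for every admissible triple and every $I\subset[K]$ with $|I|=m$. A family of subsets of $I$ whose matrices $\Xi_T$ have pairwise $\|\cdot\|_*$-distance at most $\kappa$ has at most $\rho^{\delta/4}$ members.*

*Proof.* Put $\eta=\delta/8$. A ball of radius $\kappa$ is covered by $O(\rho^\eta)$ sets of diameter $\kappa\rho^{-\eta/D}$. So a violating family has a subfamily of size at least $c\rho^\eta$ whose differences lie in the centered ball $S$ of radius $\kappa\rho^{-\eta/D}$. This ball has volume $O(2^{-m}\rho^{-\eta})$.

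Let $k=\lceil C_1\ln K\rceil$. Since $\ln K\le(\ln\rho)^{2/3}$, we have $(m+1)^{k(J+2)}=\rho^{o(1)}$. By (F2), the subfamily shatters a set $\Sigma$ consisting of $k$ disjoint blocks $\Sigma_j$ of size $J+2$. It therefore contains $T_0,\dots,T_k$ with $T_0\cap\Sigma=\emptyset$ and $T_j\cap\Sigma=\Sigma_j$.

Fix any tuple with this structure, and condition on the antennas outside $\Sigma$. The matrices $\Xi_{T_j}-\Xi_{T_0}$ are then independent, with bounded densities by (F4). A union bound over $I$ and the tuples shows that a given triple fails with probability at most
$$K^m2^{m(k+1)}(C2^{-m}\rho^{-\eta})^k=(2K)^m(C\rho^{-\eta})^k\le\rho^{-\ln K},$$
provided that $C_1$ is large. For each $\rho$ there are $\rho^{O(1)}$ triples, so the total failure probability tends to zero. ∎

**Lemma 4 (Few far outputs).** *W.h.p., whenever $A$ and $\mu_\pm$ are as in Proposition 1 and satisfy (10), at most $2^K\rho_0^{-\delta/2}$ outputs are far.*

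*Proof. Step 1: two states for each output.* In fixed dimension, $K$ hyperplanes produce $K^{O(1)}$ sign patterns. Discard the $K^{O(1)}$ outputs at Hamming distance less than $J$ from some pattern $(\operatorname{sgn}\langle g_i,s\rangle)_i$, where $\operatorname{sgn}0=1$.

For every other $y$, property (R2) gives $w(y|\pm x_0,s)\le\Phi(aK-\gamma|s|)$. By (11), both posteriors then put mass at least $3/4$ on a ball of radius $K^{O(1)}A$ around zero.

Cut this ball, along the sphere $|s|=\rho_0$ and further, into $2^{O(K)}$ pieces of diameter at most $8^{-K}$. For each remaining far output, we can choose points $s_y^+,s_y^-$ in pieces of respective posterior mass at least $2^{-O(K)}$, with $\max_\pm|s_y^\pm|\ge\rho_0$. Since $A\le4^K$, the quantity $t_i^\pm|t_i^\pm|$ varies by at most one on a piece. Restricting (12) to the piece and using (1) and (10), we obtain for every $y'$ and both signs
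$$\ln\frac{Q_+(y')}{Q_+(y)}\ge\frac12\sum_id_i\,t_i^\pm(s_y^\pm)\,|t_i^\pm(s_y^\pm)|-O(K^2).\tag{14}$$

*Step 2: monotonicity.* Classify these outputs by the following data:

- the two sign patterns $\sigma^\pm=(\operatorname{sgn}t_i^\pm(s_y^\pm))_i$;
- the least power of two $\rho\ge\max_\pm|s_y^\pm|$;
- the least power of two $r\ge\max\{|s_y^+-s_y^-|,\sqrt\rho\}$.

There are $K^{O(1)}$ classes. Fix one, and define $\ell,\kappa,m$ by (13). We have $\ell\ge\rho^{-1/2}$ and $\log\rho\le(2/J-\varepsilon)K+O(\log K)$. Therefore
$$m\le(J/2+\varepsilon/8)\log\rho+1\le K-J .$$
This is the point at which the exponent $2/J$ is needed.

Put $\gamma'=\gamma/(8K)$. By (R1) and (R2), for $\omega\in\{\pm1\}$,
$$|s_y^+-\omega s_y^-|\le\gamma'\rho\ \Longrightarrow\ \sigma^-_i=\omega\sigma^+_i\text{ for all but at most }J-1\text{ indices}.\tag{15}$$
If $\ell\le\gamma'$, take $\omega=1$. If $\ell>\gamma'$, then $m\le K/2$, and we take for $\omega$ a most frequent value of $\sigma_i^+\sigma_i^-$. In both cases there is a set $I$ of $m$ indices on which $\sigma^-=\omega\sigma^+$.

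Split the class into $2^{K-m}$ subclasses by fixing $y$ outside $I$. Within a subclass, $y$ is determined by $T(y)=\{i\in I:y_i=\sigma_i^+\}$. Write
$$\Xi_y=\Xi_{T(y)},\quad p_y^\pm=(s_y^\pm,\pm a),\quad P_y^+=p_y^+(p_y^+)^{\mathsf T},\quad P_y^-=\omega\,p_y^-(p_y^-)^{\mathsf T}.$$
For $y,y'$ in one subclass, the sum in (14) equals the trace inner product $\langle\Xi_{y'}-\Xi_y,P_y^\pm\rangle$. Adding (14) to its version with $y$ and $y'$ exchanged gives
$$\langle\Xi_y-\Xi_{y'},\,P_y^\alpha-P_{y'}^{\alpha'}\rangle\ge-O(K^2)\qquad\text{for all }\alpha,\alpha'\in\{+,-\}.\tag{16}$$

*Step 3: localization.* For $p=(s,\pm a)$ and $p'=(s',\pm a)$ with equal signs, and $u=s-s'$, we have
$$\langle\Delta,pp^{\mathsf T}-p'p'^{\mathsf T}\rangle=\langle u,\Delta_{11}(s+s')\rangle\pm2a\langle\Delta_{12},u\rangle.\tag{17}$$
Let $B_y=(\Xi_y)_{11}$, $v_y=B_ys_y^+$ and $u=s_y^+-s_{y'}^+$. Then
$$(B_y-B_{y'})(s_y^++s_{y'}^+)=2(v_y-v_{y'})-(B_y+B_{y'})u .$$
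The matrices $B_y$ are positive semidefinite. So (16) and (17) imply $\langle u,v_y-v_{y'}\rangle\ge-K^{O(1)}(1+|u|)$. With $z_y=s_y^++v_y$, it follows that
$$|s_y^+-s_{y'}^+|\le|z_y-z_{y'}|+K^{O(1)}.$$

Let $\theta=K^{-c_2}$, where the constant $c_2>0$ is fixed in Step 5. Partition the subclass into *cells* by locating both $z_y$ and $s_y^+-s_y^-$ in grid cubes of diameter $\theta r$. There are at most $K^{O(1)}\ell^{-J}$ cells. Since $\theta r$ exceeds every fixed power of $K$, each of $s_y^+$, $s_y^-$ and $v_y$ varies by at most $3\theta r$ within a cell.

Fix a cell and a member $y_0$. Let $s_0$ be a lattice point nearest to $s_{y_0}^+$. The triple $(\rho,r,s_0)$ is admissible: if $|s_0|<\rho/8$, then $|s^-_{y_0}|>\rho/2$ and $r\ge\rho/4$. Throughout the cell, $|s_y^\pm-s_0|\le Cr$. Comparing $B_ys_0$ with $v_y$ gives
$$\|\Xi_y-\Xi_{y'}\|_*\le K^{O(1)}.\tag{18}$$
Let $\|\cdot\|^*$ be the norm dual to $\|\cdot\|_*$. Writing $s+s'=2s_0+O(r)$ in (17) shows that
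$$\|P_y^\alpha-P_{y'}^\alpha\|^*\le C\theta r^2\qquad(\alpha\in\{+,-\}).\tag{19}$$

*Step 4: the two inputs produce a kink.* Let $V=P^+_{y_0}-P^-_{y_0}$. We claim that
$$\|V\|^*\ge K^{-c_1}r^2,\tag{20}$$
with $c_1$ independent of $c_2$. Put $u=s^+_{y_0}-s^-_{y_0}$ and $b=s^+_{y_0}+s^-_{y_0}$. Note that $\|\Delta\|_*\le(1+2/\ell)\|\Delta\|_F$.

Suppose first that $\ell>\gamma'$. Then it suffices to show $\|V\|_F\ge K^{-O(1)}\rho^2$. If $\omega=-1$, then $\|V\|_F\ge\rho^2/4$. If $\omega=1$, then $|b|>\gamma'\rho$ by (15), and $|u|>r/2$ by the definition of $r$. The block $V_{11}=\frac12(ub^{\mathsf T}+bu^{\mathsf T})$ has Frobenius norm at least $|u||b|/\sqrt2$, as required.

Suppose next that $\ell\le\gamma'$. Then $|b|\ge\rho/2$ and
$$\langle\Delta,V\rangle=\langle u,\Delta_{11}b\rangle+2a\langle\Delta_{12},b\rangle .$$
Test this with $\Delta_{12}=b/|b|$, and then with $\Delta_{11}=(ub^{\mathsf T}+bu^{\mathsf T})/|b|^2$, the other blocks being zero each time. Both test matrices have $\|\Delta\|_*\le C$. The values are at least $a\rho$ and $|u|^2$, respectively. Since $\max\{\rho,|u|^2\}\ge r^2/4$, this proves (20).

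*Step 5: counting.* Choose $c_2=c_1+1$. Let $\Delta=\Xi_y-\Xi_{y'}$ for $y,y'$ in the cell. Apply (16) with signs $(+,-)$ and $(-,+)$, and use (19) and (20). This gives
$$|\langle\Delta,V\rangle|\le\tfrac12\|V\|^*\|\Delta\|_*+O(K^2).$$
Let $\Pi$ be the $\|\cdot\|_*$-orthogonal projection onto the hyperplane $\{\Delta:\langle\Delta,V\rangle=0\}$. Since $\|\Delta-\Pi\Delta\|_*=|\langle\Delta,V\rangle|/\|V\|^*$ and $r^2\ge\rho$, we obtain
$$\|\Delta\|_*\le2\|\Pi\Delta\|_*+K^{O(1)}/\rho .$$

By (18), the points $\Pi\Xi_y$ can be split into $K^{O(1)}\kappa^{-(D-1)}$ sets of diameter at most $\kappa/4$. For each of these sets, the corresponding matrices $\Xi_y$ have diameter at most $\kappa$, so Lemma 3 applies. The whole class therefore has at most
$$2^{K-m}\cdot K^{O(1)}\ell^{-J}\cdot\kappa^{-(D-1)}\cdot\rho^{\delta/4}\le K^{O(1)}2^K\rho^{-3\delta/4}$$
members. Summing over the classes and adding the discarded outputs proves the lemma. ∎

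*Proof of Proposition 1.* Let $n=4J$. Fix unit vectors $u_1,\dots,u_n\in\mathbb R^J$ of which any $J$ are linearly independent; for $J=1$, take all of them equal to one. By compactness there is $\beta\in(0,1)$ such that any $J$ of the sets
$$U_j=\{s:|s|\le\rho_0,\ |\langle u_j,s\rangle|\ge2\beta|s|\}$$
cover the ball $\{|s|\le\rho_0\}$.

*Step 1: patterns that cancel the jammer.* Let $k=\lceil(\ln K)^{2/3}\rceil$. We show that w.h.p. there are vectors $d^{(1)},\dots,d^{(n)}\in\{0,\pm1\}^K$, with disjoint supports of size at most $2k$, such that
$$\pm\sum_id_i^{(j)}\lambda(t_i^\pm(s))\ge\ln(8J)\qquad\text{for all }s\in U_j\text{ and both signs}.\tag{21}$$

Reserve $\lfloor K/n\rfloor$ antennas for each $j$. W.h.p. at least $cK$ of them satisfy $|g_i-u_j|\le\beta$. From these, form at least $c'\sqrt K$ disjoint batches of size $\lfloor\sqrt K\rfloor$.

A batch has at least $\exp(c(\ln K)^{5/3})$ subsets of size $k$. Their matrices $\sum g_ig_i^{\mathsf T}$ lie in $\exp(O((\ln K)^{3/2}))$ boxes of diameter $\rho_0^{-2}$. Hence two subsets share a box. The difference $d\ne0$ of their indicator vectors satisfies
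$$\sum_id_i=0,\qquad\Big\|\sum_id_ig_ig_i^{\mathsf T}\Big\|\le\rho_0^{-2}.$$
For $0\neq s\in U_j$, all ratios $\langle g_i,s\rangle/\langle u_j,s\rangle$ in the batch lie in $[\frac12,\frac32]$. In (1), the quadratic terms therefore contribute at most $1/2$, and the logarithmic terms cancel up to $O(1)$ each. Thus
$$\Big|\sum_id_i\lambda(\langle g_i,s\rangle)\Big|\le C_2\sum_i|d_i|\qquad(s\in U_j).$$

Choose a constant $H$ with $aH/2\ge C_2+\ln(8J)$. Since $\lambda'\ge1/2$, the vector $d$ satisfies (21) whenever $d_ih_i\ge H$ on its support. Now $d$ depends only on the $g_i$. Given the $g_i$, this event has probability at least $\Phi(-H)^{2k}=K^{-o(1)}$, independently for different batches. So w.h.p. some batch succeeds for every $j$.

*Step 2: the contradiction.* Suppose that (10) holds. Fix an output outside the supports of the $d^{(j)}$, and let it equal $\pm d^{(j)}$ on the $j$-th support. These $2^n$ outputs form an $n$-dimensional cube. There are at least $2^{K-2kn}$ disjoint cubes of this kind. Since $kn=o(\log\rho_0)$, Lemma 4 shows that one of them has no far vertex.

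Call $j$ *deficient* at a vertex $y$ of this cube if $\pi_y^+(U_j)$ or $\pi_y^-(U_j)$ is less than $1/(2J)$. Any $J$ of the sets $U_j$ cover a set of posterior mass greater than $1/2$. So at most $2(J-1)$ directions are deficient at each vertex.

The cube has $2J\cdot2^n$ edges. Hence some edge $y$, $y'=y+2d^{(j)}$ has a direction that is deficient at neither end. By (12) and (21),
$$Q_+(y')/Q_+(y)\ge4,\qquad Q_-(y)/Q_-(y')\ge4 .$$
By (10), the product of these two ratios is at most $4$. This is a contradiction. ∎

*Proof of Theorem 1, part 1).* Apply Proposition 1, with a smaller $\varepsilon$, to $A^2=20\Lambda$. Together with (11), it shows that the sets of possible distributions $Q_+$ and $Q_-$ have Euclidean distance at least $\Delta_0=\exp(-CK^3\Lambda)$.

Send each bit as $n_0=\lceil100/\Delta_0^2\rceil$ repetitions of $\pm x_0$. The receiver decides for the set nearer to the empirical output distribution of the block. If the block has average jamming power at most $20\Lambda$, then the mean of the empirical distribution lies in the correct set, and its mean squared deviation is at most $1/n_0$. The bit is then wrong with probability at most $0.04$.

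At most a fraction $0.05$ of the blocks have larger power. Given the codeword and the state sequence, the blocks are independent. So the fraction of wrong bits is at most $0.1$ with probability tending to one, uniformly in both. A binary Gilbert–Varshamov code of relative distance $1/4$ and rate $0.18$ corrects these errors. Hence $\underline C(\Lambda)\ge0.18/n_0\ge\exp(-K^4\Lambda)$. ∎

*Proof of Corollary 1 and of the second assertion of Theorem 3.* For the corollary, enlarge each sub-array to $\lfloor\beta K\rfloor$ antennas and apply part 2) of Theorem 1. Apply part 1) to the full array. For Theorem 3, a receiver with $0\in\Theta$ can compute the one-bit outputs. ∎

### D. Proof of Theorem 2

*Part 1).* Let $A=K^{1-\varepsilon/4}$, and let $\mathcal N$ be a $K^{-3}$-net of $\{|s|\le A\}$ of size $K^{O(1)}$. By (R1), moving a state to a nearest net point changes the output law by at most $1/K$ in total variation.

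Fix $x\ne x'$ and $s,s'\in\mathcal N$. Let $t_i,t_i'$ be the noiseless values at antenna $i$ under $(x,s)$ and $(x',s')$. With probability at least $c/A$ we have $|\langle g_i,s\rangle|\le1$. Given $g_i$, with probability at least $1/2$ we have both $|\langle h_i,x\rangle|\le C$ and $|t_i-t_i'|\ge c$. On these events, the two output laws of the antenna have Bhattacharyya coefficient at most $1-c'$.

By Chernoff's bound, w.h.p. every such pair has at least $cK^{\varepsilon/4}$ antennas of this kind. Maximum likelihood estimation over $\mathcal X\times\mathcal N$ therefore finds $x$ from one channel use with error at most
$$K^{O(1)}\exp(-cK^{\varepsilon/4})+1/K=o(1),$$
uniformly over $|s|\le A$. At most a fraction $K^{-\varepsilon/2}$ of the states have $|s|>A$. A Gilbert–Varshamov code over $\mathcal X$ of rate $\log|\mathcal X|-o(1)$ corrects the resulting fraction of errors.

*Part 2).* W.h.p. $|\langle g_i,e\rangle|\ge1/(K\ln K)$ and $|\langle h_i,x\rangle|\le\ln K$ for all $i$ and $x$. Let the jammer always send $\sqrt\Lambda\,e$. Then, for every input, the output equals one fixed word except with probability at most
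$$p=K\exp\big(-\Lambda/(8K^2\ln^2K)\big).$$
The capacity of this memoryless channel is bounded by its output entropy. The latter is at most $H_2(p)+pK$, where $H_2$ is the binary entropy. For $\Lambda\ge K^{2+\varepsilon}$, this is at most $\exp(-\Lambda/K^{2+\varepsilon/2})$. ∎

## VI. Discussion and Conclusion

For one-bit receivers in the model of Section II, the question of [1] has two answers. Avoiding symmetrizability takes $(1+o(1))\frac J4\log\Lambda$ antennas. Obtaining a capacity bounded away from zero takes $\Lambda^{1/2+o(1)}$ antennas. Between these array sizes the capacity is positive but extremely small, so non-symmetrizability by itself does not certify a usable link. Moreover, having more antennas than the jammer does not give unlimited protection once each antenna is quantized: for every fixed quantizer, a single-antenna jammer of finite power w.h.p. symmetrizes the whole array.

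The results are asymptotic in $K$, and the proofs give no useful bounds for small arrays. They assume real signals, known static gains and fixed quantizer thresholds, so automatic gain control is not covered. The exact exponent for $q\ge3$ levels remains open. The symmetrizability statements also use that the constellation is finite and fixed. We do not know whether a continuous input alphabet can move the breakdown power.

## References

[1] C. Arendt, J. Nötzel, H. Boche, "Reliable communication under the influence of a state-constrained jammer: A novel perspective on receive diversity," arXiv:1710.10811. Journal version: *Probl. Inf. Transm.* 55 (2019), 101–123.

[2] C. Arendt, J. Nötzel, H. Boche, "Reliable communication over arbitrarily varying channels under block-restricted jamming," arXiv:1805.09753.

[3] D. Blackwell, L. Breiman, A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.* 31 (1960).

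[4] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory* 31 (1985).

[5] I. Csiszár, P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory* 34 (1988).

[6] I. Csiszár, P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory* 37 (1991).

[7] U. Pereg, Y. Steinberg, "The arbitrarily varying channel with colored Gaussian noise," arXiv:1901.00929.

[8] F. Seitz, J. Nötzel, "Detecting symmetrizability in physical systems," arXiv:2512.02869.

[9] G. Marti, A. Stutz-Tirri, C. Studer, "Fundamental limits for jammer-resilient communication in finite-resolution MIMO," arXiv:2405.05100.

[10] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations* 32 (2007).

[11] K. Mulmuley, U. V. Vazirani, V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica* 7 (1987).

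[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.* 29 (1962).

[13] G. Alberti, L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.* 230 (1999).

[14] G. Chamberlain, "Analysis of covariance with qualitative data," *Rev. Econ. Stud.* 47 (1980).

[15] K. Dano, B. E. Honoré, M. Weidner, "Binary choice logit models with general fixed effects for panel and network data," arXiv:2508.11556.

[16] J. Kiefer, J. Wolfowitz, "Channels with arbitrarily varying channel probability functions," *Inform. Control* 5 (1962).

[17] E. M. Bronshtein, "$\varepsilon$-entropy of convex sets and functions," *Siberian Math. J.* 17 (1976).

[18] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A* 13 (1972).

[19] Yu. A. Brudnyi, M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.* 7 (1973).
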